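# A short proof of the Gaussian limit for the $m$-spacing entropy estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Haje Hussein and Golubev found the Gaussian limit and the limiting quadratic risk of the $m$-spacing entropy estimator, with $m$ fixed, under moment and regularity conditions that allow the density to vanish or to have unbounded support. We give a short proof of their theorem. It rests on one bound involving the total variation of the log-density. The bound is used first to remove the remainder term and then, after a change of measure, to show that the two leading terms are asymptotically independent. The proof also covers every density with finitely many intervals of monotonicity that satisfies the same moment conditions.

## 1. Introduction

Let $\mathbf X^n=(X_1,\dots,X_n)$ be an i.i.d. sample with density $p$ and distribution function $F$, and let $X_{(1)}<\dots<X_{(n)}$ be its order statistics. Fix an integer $m\ge1$. For $n>m$, the $m$-spacing estimator of the entropy $H(p)=-\int p\log p\,dx$ is

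$$\widehat H_m(\mathbf X^n)=\frac1n\sum_{i=1}^{n-m}\log\frac{n[X_{(i+m)}-X_{(i)}]}{m}.$$

We study its normalized error

$$Z_n=\sqrt n\,\big[\widehat H_m(\mathbf X^n)-H(p)-\Psi(m)+\log m\big],$$

where $\Psi=\Gamma'/\Gamma$. As in [8], we assume that for some $\varepsilon>0$ and $K<\infty$,

$$\mathbf E|X_1-X_2|^{\pm\varepsilon}\le K,\qquad \mathbf E\,p^{\pm\varepsilon}(X_1)\le K. \tag{1}$$

By Jensen's inequality we may, and always do, take $\varepsilon\le1/2$. Condition (1) makes $H(p)$ finite, as well as the first of the two variances

$$\sigma^2(p)=\int p\log^2p\,dx-H^2(p),\qquad \Sigma^2=(2m^2-2m+1)\Psi'(m)-2m+1.$$

The main theorem of El Haje Hussein and Golubev [8, Theorem 4] says that under (1) and a regularity assumption, reproduced below as Condition A,

$$Z_n\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(p)+\Sigma^2\big),\qquad \mathbf EZ_n^2\to\sigma^2(p)+\Sigma^2. \tag{2}$$

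The two variances come from two different parts of $Z_n$. For a vector $\mathbf x\in\mathbb R^n$ with distinct coordinates, put

$$S(\mathbf x)=\frac1{\sqrt n}\sum_{i=1}^{n-m}\Big\{\log[x_{(i+m)}-x_{(i)}]-\Psi(m)+\Psi(n+1)\Big\}.$$

Since $\Psi(n+1)=\log n+O(1/n)$, we have $Z_n=S(\mathbf X^n)-\sqrt nH(p)+O(n^{-1/2})$, where the last term is nonrandom. The variables $U_i=F(X_i)$ form a uniform sample $\mathbf U^n$ on $[0,1]$, and

$$Z_n=L_n+S_n+\Delta_n+O(n^{-1/2}), \tag{3}$$

where

$$L_n=-\frac1{\sqrt n}\sum_{i=1}^n\big[\log p(X_i)+H(p)\big],\qquad S_n=S(\mathbf U^n),$$

$$\Delta_n=S(\mathbf X^n)-S(\mathbf U^n)+\frac1{\sqrt n}\sum_{i=1}^n\log p(X_i).$$

The term $L_n$ is a normalized i.i.d. sum with variance $\sigma^2(p)$. The term $S_n$ is distribution free. Its limit $\mathcal N(0,\Sigma^2)$ is due to Darling [6] for $m=1$, and to Cressie [5] and Holst [11] in general. We rederive it from the classical representation of uniform spacings (see Pyke [12]).

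**Theorem 1.** *Let $e_1,\dots,e_{n+1}$ be independent standard exponential variables with sum $T$. The vector $\big((e_1+\dots+e_k)/T\big)_{k\le n}$ is independent of $T$ and has the law of $(U_{(k)})_{k\le n}$.*

Two problems remain: to show that $\Delta_n$ is negligible, and to find the joint limit of $L_n$ and $S_n$. For densities bounded away from zero on a compact support, limit theorems were obtained by Hall [9] and, through stabilization methods, by Baryshnikov, Penrose and Yukich [1]. Unbounded supports are treated in [14, 7, 2] for the related nearest neighbour estimators.

In [8] the first problem is handled by a second-order expansion on every spacing, together with a bound on the largest spacing. For the second, the covariance of $L_n$ and $S_n$ is estimated by splitting the sample and removing one exponential variable at a time. The details there are given for $m=1$.

Our purpose is to prove (2) under the same assumptions, for every fixed $m$, without these steps. Two observations make this possible.

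- Condition A forces $\log p$ to have total variation $o(\sqrt n)$ outside a set of small probability. A first-order telescoping bound on $\Delta_n$ is therefore enough.
- The same bound shows that an exponential tilt of the uniform law, of size $n^{-1/2}$, leaves the limit of $S_n$ unchanged. This gives the asymptotic independence of $L_n$ and $S_n$, and their covariance need not be estimated.

The decomposition (3) and the treatment of exceptional observations by a maximum of logarithms follow [8]. Telescoping appears in the introduction of [8] for densities bounded away from zero. The insensitivity of symmetric spacing statistics to alternatives at distance $n^{-1/2}$ is well known in testing theory [4, 13], and our use of it amounts to reading Le Cam's third lemma [15, Chapter 6] backwards. Apart from Theorem 1 and textbook facts, the only result used without proof is the central limit theorem for finitely dependent sequences [10].

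## 2. Bounding the remainder term

We first recall the regularity assumption of [8]. Let $r(n)=5\log n$ and $R(n)\ge7r(n)$, and set

$$\mathbb B^n_r(x)=\Big\{y:|F(y)-F(x)|\le\frac{r(n)}n\Big\},\qquad D^n_r(x)=\sup_{y\in\mathbb B_r^n(x)}\Big\{\frac{p'^2(y)}{p^2(y)}+\frac{|p''(y)|}{p(y)}\Big\},$$

$$\mathbb Q^n_{r,R}=\Big\{x:\ p(x)\ge\sqrt{D^n_r(x)}\,\frac{R(n)}n\Big\},\qquad \pi_n=\mathbf P\{X_1\notin\mathbb Q^n_{r,R}\}.$$

The expression under the supremum is read as $+\infty$ if $p(y)=0$ or $p''(y)$ does not exist.

**Condition A.** The sets $\mathbb Q^n_{r,R}$ have a bounded number of connected components, and

$$\log n\,\Big[\sqrt n\,\pi_n+n^{-3/2}\int_{\mathbb Q^n_{r,R}}\frac{D^n_r(x)}{p(x)}\,dx\Big]\to0. \tag{4}$$

We shall work with a condition that involves no derivatives. Call a set $Q$ *admissible* if it is given as a union of $N=N(Q)\ge1$ disjoint intervals $J_1,\dots,J_N$ on which $p>0$. The intervals may be adjacent. Let $V(Q)$ be the sum of the total variations of $\log p$ over these intervals, and put

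$$b_n(Q)=\frac{V(Q)}{\sqrt n}+\frac{\log n}{\sqrt n}\Big[N(Q)+n\mathbf P\{X_1\notin Q\}\Big].$$

**Condition B.** There are admissible sets $Q_n$ with $b_n(Q_n)\to0$.

Write $\|\xi\|_q=(\mathbf E|\xi|^q)^{1/q}$. In this section $C$ denotes constants depending only on $m$, $\varepsilon$ and $K$. The basic estimate is the following.

**Lemma 1.** *If (1) holds, then $\|\Delta_n\|_2\le Cb_n(Q)$ for every admissible set $Q$ and every $n>m$.*

Together with Lemma 2 below, it yields the result of this section.

**Theorem 2.** *Under (1) and either Condition A or Condition B, $\mathbf E\Delta_n^2\to0$.*

### 2.1. Auxiliary lemmas

**Lemma 2.** *Condition A implies Condition B, with $Q_n=\mathbb Q^n_{r,R}$ split into its components.*

**Proof.** We only need to check that $V(Q_n)=o(\sqrt n)$. The point is to use (4) at all sample sizes below $n$.

Put $g=|p'|/p^2$, with $g=\infty$ where this ratio is undefined. Let $k\ge2$. Since $x\in\mathbb B^k_r(x)$, the definition of $\mathbb Q^k_{r,R}$ gives $g\le k/R(k)\le k$ on that set. Hence

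$$\mathbf P\{g(X_1)>k\}\le\pi_k=o(k^{-1/2}).$$

On each component of $Q_n$ the function $\log p$ is continuously differentiable and $g\le n$. Therefore

$$V(Q_n)=\int_{Q_n}\frac{|p'|}{p}\,dx=\int_{Q_n}g\,p\,dx\le\mathbf E\min\{g(X_1),n\}\le2+\sum_{k=2}^{n-1}\pi_k=o(\sqrt n). \tag{5}$$

This proves the lemma. □

**Lemma 3.** *Let $M$ be the largest of the variables $|\log p(X_i)|$, $i\le n$, and $\big|\log|X_i-X_j|\big|$, $\big|\log|U_i-U_j|\big|$, $i<j\le n$. If (1) holds and $n\ge2$, then $\|M\|_4\le C\log n$.*

**Proof.** There are $n^2$ variables in the list. Each of them, say $\xi$, satisfies $\mathbf Ee^{\varepsilon\xi}\le C$. This follows from $e^{\varepsilon|\log a|}\le a^\varepsilon+a^{-\varepsilon}$, condition (1), and $\mathbf E|U_1-U_2|^{-1/2}<\infty$. By the union bound and Markov's inequality,

$$\mathbf P\{M>2\varepsilon^{-1}\log n+t\}\le Ce^{-\varepsilon t},\qquad t\ge0.$$

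Integrating this tail bound proves the claim. □

### Proof of Lemma 1

We have $\sqrt n\,\Delta_n=\sum_{i=1}^n\rho_i$, where

$$\rho_i=\log p(X_{(i)})-\log\frac{F(X_{(i+m)})-F(X_{(i)})}{X_{(i+m)}-X_{(i)}}\quad\text{for } i\le n-m,$$

and $\rho_i=\log p(X_{(i)})$ for $i>n-m$. Call an index $i$ *regular* if $i\le n-m$ and the segment $I_i=[X_{(i)},X_{(i+m)}]$ lies in one of the intervals $J_k$.

For a regular $i$, the fraction above is the average of $p$ over $I_i$, so it lies between $\inf_{I_i}p$ and $\sup_{I_i}p$. Thus $|\rho_i|$ is at most the variation of $\log p$ over $I_i$. Segments whose indices are congruent modulo $m$ have disjoint interiors. Summing over each residue class gives

$$\sum_{i\text{ regular}}|\rho_i|\le mV(Q).$$

If $i$ is not regular, then either $X_{(i)}\notin Q$, or $X_{(i)}$ is among the $m$ largest observations in its interval $J_k$. There are at most $\nu+mN(Q)$ such indices, where $\nu$ is the number of observations outside $Q$. Since $|\rho_i|\le3M$ for all $i$,

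$$\sqrt n\,|\Delta_n|\le mV(Q)+3M\,[\nu+mN(Q)].$$

The variable $\nu$ is binomial with mean $\lambda=n\mathbf P\{X_1\notin Q\}$. Its $j$th factorial moment is at most $\lambda^j$, so $\|\nu\|_4\le C(1+\lambda)$. The Cauchy–Schwarz inequality and Lemma 3 now give

$$\sqrt n\,\|\Delta_n\|_2\le mV(Q)+3\|M\|_4\,\|\nu+mN(Q)\|_4\le mV(Q)+C\,[N(Q)+\lambda]\log n.\qquad\square$$

## 3. Asymptotic independence of the leading terms

For $f\in L^2[0,1]$ with $\int_0^1f\,du=0$, put

$$L_n(f)=\frac1{\sqrt n}\sum_{i=1}^nf(U_i),\qquad \|f\|^2=\int_0^1f^2\,du.$$

**Theorem 3.** *For every such $f$ and all real $s,t$,*

$$\mathbf E\exp\{\mathrm itL_n(f)+\mathrm isS_n\}\to\exp\big\{-t^2\|f\|^2/2-s^2\Sigma^2/2\big\}. \tag{6}$$

We begin with the known limit of $S_n$ alone [5, 11].

**Lemma 4.** *As $n\to\infty$, $S_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^2)$ and $\mathbf ES_n^2\to\Sigma^2$.*

**Proof.** Realize the order statistics as in Theorem 1, and let $W_i=e_{i+1}+\dots+e_{i+m}$. Then $U_{(i+m)}-U_{(i)}=W_i/T$, so that $A_n=S_n+B_n$ with

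$$A_n=\frac1{\sqrt n}\sum_{i=1}^{n-m}[\log W_i-\Psi(m)],\qquad B_n=\frac{n-m}{\sqrt n}\,[\log T-\Psi(n+1)].$$

Moreover, $B_n$ is independent of $S_n$.

The logarithm of a sum of $k$ independent standard exponentials has mean $\Psi(k)$ and variance $\Psi'(k)\sim1/k$. Hence $\mathbf EB_n=0$ and $\mathbf EB_n^2\to1$. By the delta method, $B_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.

The theorem of Hoeffding and Robbins [10] states that for a centered, strictly stationary, finitely dependent sequence $\xi_i$ with $\mathbf E|\xi_1|^3<\infty$,

$$\frac1{\sqrt n}\sum_{i=1}^n\xi_i\xrightarrow{\mathcal D}\mathcal N(0,\tau^2),\qquad \tau^2=\mathbf E\xi_1^2+2\sum_{j\ge2}\mathbf E\xi_1\xi_j.$$

It applies to $\xi_i=\log W_i-\Psi(m)$ and gives $A_n\xrightarrow{\mathcal D}\mathcal N(0,\tau^2)$. Expanding the square gives $\mathbf EA_n^2\to\tau^2$. By independence,

$$\mathbf Ee^{\mathrm isS_n}=\frac{\mathbf Ee^{\mathrm isA_n}}{\mathbf Ee^{\mathrm isB_n}}\to e^{-s^2(\tau^2-1)/2},\qquad \mathbf ES_n^2=\mathbf EA_n^2-\mathbf EB_n^2\to\tau^2-1.$$

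The identity $\tau^2-1=\Sigma^2$ is checked in Lemma 5 of the Appendix. □

**Proof of Theorem 3.** Replacing $f$ by another centered function $\tilde f$ changes the left side of (6) by at most $|t|\,\|f-\tilde f\|$, uniformly in $n$. We may therefore assume that $f$ is a polynomial. Fix $s$ and consider the entire functions

$$\varphi_n(z)=\mathbf E\exp\{zL_n(f)+\mathrm isS_n\}.$$

For real $z$, define a probability density on $[0,1]$ by $q_n(u)=e^{zf(u)/\sqrt n}/c_n(z)$. Since $f$ is centered and bounded,

$$c_n(z)=\int_0^1e^{zf(u)/\sqrt n}\,du=1+\frac{z^2\|f\|^2}{2n}+O(n^{-3/2}), \tag{7}$$

uniformly for $z$ in bounded sets. Let $\mathbf Y^n$ be an i.i.d. sample from $q_n$. Its joint density is $c_n(z)^{-n}\exp\{zn^{-1/2}\sum_if(y_i)\}$, so

$$\varphi_n(z)=c_n(z)^n\,\mathbf E\exp\{\mathrm isS(\mathbf Y^n)\}. \tag{8}$$

We now apply Lemma 1 to the density $q_n$, with $Q=[0,1]$. For large $n$ we have $1/2\le q_n\le2$ on $Q$, so (1) holds with $\varepsilon=1/2$ and with $K$ independent of $n$. Also $N(Q)=1$, $V(Q)=O(n^{-1/2})$, and no mass lies outside $Q$. Thus $b_n(Q)\to0$. If $\widetilde{\mathbf U}^n$ is the uniform sample obtained by applying the distribution function of $q_n$ to $\mathbf Y^n$, the lemma gives

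$$S(\mathbf Y^n)-S(\widetilde{\mathbf U}^n)=-\frac1{\sqrt n}\sum_{i=1}^n\log q_n(Y_i)+o_P(1)=-\frac zn\sum_{i=1}^nf(Y_i)+\sqrt n\log c_n(z)+o_P(1).$$

The right side tends to zero in probability. Indeed, $\sqrt n\log c_n(z)\to0$ by (7), while the average of the $f(Y_i)$ has mean $\int fq_n\,du\to0$ and variance $O(1/n)$.

By Lemma 4, it follows that $S(\mathbf Y^n)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^2)$. Then (7) and (8) show that, for every real $z$,

$$\varphi_n(z)\to\exp\big\{z^2\|f\|^2/2-s^2\Sigma^2/2\big\}. \tag{9}$$

For complex $z$ we have $|\varphi_n(z)|\le c_n(\operatorname{Re}z)^n$, so the $\varphi_n$ are uniformly bounded on compact sets. By Vitali's convergence theorem and the identity theorem, (9) holds for all complex $z$. Taking $z=\mathrm it$ proves (6). □

We can now assemble the main result. Its version under Condition A is Theorem 4 of [8].

**Theorem 4.** *Let $m\ge1$ be fixed. Suppose that $p$ satisfies (1) and either Condition A or Condition B. Then*

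$$\sqrt n\,\big[\widehat H_m(\mathbf X^n)-H(p)-\Psi(m)+\log m\big]\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(p)+\Sigma^2\big)$$

*and*

$$\lim_{n\to\infty}n\,\mathbf E\big[\widehat H_m(\mathbf X^n)-H(p)-\Psi(m)+\log m\big]^2=\sigma^2(p)+\Sigma^2.$$

**Proof.** By (3) and Theorem 2, $\|Z_n-L_n-S_n\|_2\to0$. It is thus enough to prove (2) with $L_n+S_n$ in place of $Z_n$.

Let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ and $f(u)=-\log p(F^{-1}(u))-H(p)$. Since $X_i=F^{-1}(U_i)$ almost surely, $f$ is centered, $\|f\|^2=\sigma^2(p)$ and $L_n=L_n(f)$. Theorem 3 with $t=s$ gives the Gaussian limit.

For the second moment, recall that if nonnegative integrable variables converge in law to an integrable limit, then their means converge to its mean if and only if they are uniformly integrable [3, Theorems 3.5 and 3.6]. By the central limit theorem and Lemma 4, each of $L_n$ and $S_n$ converges in law together with its second moment. Hence $L_n^2$ and $S_n^2$ are uniformly integrable, and so is $(L_n+S_n)^2\le2L_n^2+2S_n^2$. Its mean therefore tends to $\sigma^2(p)+\Sigma^2$. □

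**Remark.** The integral in (4) was never used. The bound on the number of components can be dropped as well, so that Condition A may be replaced by the single requirement $\pi_n\sqrt n\log n\to0$.

To see this, cut the line into $n$ intervals of probability $1/n$, and let $Q_n$ be the union of those that meet $\mathbb Q^n_{r,R}$. At most $n\pi_n$ intervals are omitted. Hence $Q_n$ has at most $1+n\pi_n$ components, and $\mathbf P\{X_1\notin Q_n\}\le\pi_n$.

An interval containing a point $x\in\mathbb Q^n_{r,R}$ lies in $\mathbb B^n_r(x)$. At each of its points $y$ the density is therefore positive and twice differentiable, with $|p'(y)|\le np(x)p(y)/R(n)$. Integration gives $|p(y)-p(x)|\le p(x)/R(n)$, whence $g(y)\le n/(R(n)-1)\le n$. So (5) remains valid for this $Q_n$, and Condition B holds.

## 4. Examples

Condition (1) holds whenever

$$\mathbf E|X_1|^\delta<\infty\quad\text{and}\quad\int p^{1+\delta}\,dx<\infty\quad\text{for some }\delta>0. \tag{10}$$

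Indeed, take $0<\varepsilon<\delta/(1+\delta)$. The positive moments in (1) are clearly finite. For the negative ones, Hölder's inequality gives $\mathbf P\{|X_1-X_2|\le t\}=O(t^{\delta/(1+\delta)})$ and

$$\int p^{1-\varepsilon}dx\le\big[\mathbf E(1+|X_1|)^\delta\big]^{1-\varepsilon}\Big[\int(1+|x|)^{-\delta(1-\varepsilon)/\varepsilon}dx\Big]^\varepsilon<\infty.$$

**1. Piecewise monotone densities.** Suppose that (1) holds and that the line splits into $k$ intervals, on each of which $p$ is monotone. The set

$$Q_n=\{x:\ n^{-1/\varepsilon}\le p(x)\le n^{1/\varepsilon}\} \tag{11}$$

meets each of them in an interval, possibly empty. Thus $N(Q_n)\le k$ and $V(Q_n)\le2k\varepsilon^{-1}\log n$. Markov's inequality gives $\mathbf P\{X_1\notin Q_n\}\le2K/n$. Hence $b_n(Q_n)=O(n^{-1/2}\log n)$, and Theorem 4 applies.

In view of (10), this covers the Gaussian and Cauchy densities considered in [8], as well as all gamma, beta and Student densities.

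**2. A density with infinitely many zeros.** Let $p(x)=c_ax^a|\sin(\pi/x)|$ on $(0,1)$, with $a>0$. For $a\ge2$ this example is treated in [7] for the nearest neighbour estimator. Condition (10) is obvious.

In the variable $t=\pi/x$, the critical points of $p$ solve $t\cot t=a$. The left side decreases strictly between consecutive positive multiples of $\pi$, so $p$ is unimodal between consecutive zeros. Consequently $[1/k,1)$ splits into at most $2k$ intervals of monotonicity. Also $\mathbf P\{X_1<1/k\}=O(k^{-a-1})$.

Intersect the set (11) with $[1/k,1)$, where $k=\lceil n^{1/(a+2)}\rceil$. The bounds of the first example give $b_n=O(kn^{-1/2}\log n)\to0$. Thus Theorem 4 applies for every $a>0$.

## 5. Appendix

For completeness we compute the constant $\tau^2$ from the proof of Lemma 4. Its value is known from [5, 11].

**Lemma 5.** $\tau^2=\Psi'(m)+2(m-1)[m\Psi'(m)-1]=\Sigma^2+1$.

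**Proof.** Let $W$ and $W'$ be two of the sums $W_i$ having exactly $k$ terms in common, and put $\gamma_k=\operatorname{Cov}(\log W,\log W')$. Then $\gamma_m=\Psi'(m)$ and $\tau^2=\gamma_m+2\sum_{k=1}^{m-1}\gamma_k$.

We use the formula $\log w=\int_0^\infty(e^{-s}-e^{-sw})\,ds/s$. For each $w$ the integrand has constant sign, and $\mathbf E|\log W\log W'|<\infty$. Fubini's theorem therefore gives

$$\gamma_k=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}\big(e^{-sW},e^{-tW'}\big)\,\frac{ds\,dt}{st}.$$

Here $\mathbf Ee^{-sW-tW'}=(1+s+t)^{-k}[(1+s)(1+t)]^{k-m}$. In the variables $x=s/(1+s)$ and $y=t/(1+t)$, the covariance under the integral equals

$$(1-x)^m(1-y)^m\big[(1-xy)^{-k}-1\big],$$

and $ds/s=dx/[x(1-x)]$. Expanding in powers of $xy$, we obtain

$$\gamma_k=\sum_{j\ge1}\binom{k+j-1}{j}\beta_j^2,\qquad \beta_j=\int_0^1x^{j-1}(1-x)^{m-1}dx=\Big[j\binom{m+j-1}{j}\Big]^{-1}.$$

Since $\sum_{k=1}^{m-1}\binom{k+j-1}{j}=\frac{m-1}{j+1}\binom{m+j-1}{j}$, it follows that

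$$\Psi'(m)=\gamma_m=\sum_{j\ge1}\frac{\beta_j}j,\qquad \sum_{k=1}^{m-1}\gamma_k=(m-1)\sum_{j\ge1}\frac{\beta_j}{j(j+1)}.$$

Finally, put $a_j=(j+m-1)\beta_j/j$, so that $a_1=1$ and $a_j\to0$. The relation $\beta_{j+1}=j\beta_j/(j+m)$ gives

$$a_j-a_{j+1}=\frac{m\beta_j}{j}-\frac{\beta_j}{j(j+1)}.$$

Summing over $j$ yields $\sum_{j\ge1}\beta_j/[j(j+1)]=m\Psi'(m)-1$, which proves the lemma. □
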